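\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\rel}[1]{\textup{\textsc{#1}}}
\newcommand{\val}[1]{\texttt{#1}}
\newcommand{\Win}{\rel{Win}}
\newcommand{\Nec}{\mathsf{Necessity}}
\newcommand{\CSP}{\mathsf{CSP}}
\newcommand{\dla}{\mathrel{{:}{-}}}
\newcommand{\U}{\mathcal{U}}

\title{Necessary Answers across Elections:\\
A Dichotomy for Winner Queries under Pure Scoring Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kimelfeld, Kolaitis and Stoyanovich proposed to query election winners
together with relational data when the votes are partial orders. The
central problem is to decide whether a query holds in every completion of
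the votes. We classify its data complexity for all Boolean unions of
conjunctive queries that use a single pure positional scoring rule, see the
votes only through the winners, and name no individual candidate. The
queries may have self-joins and may quantify over elections, which we treat
as a different sort of value from candidates. For each such query and rule,
the problem is in PTIME or is coNP-complete, and the condition on the query
is decidable. Unless $\mathrm{P}=\mathrm{NP}$, the pure rules fall into
exactly three classes according to their tractable queries, represented by
plurality, Borda and 2-approval. The main algorithm combines the
Bulatov--Zhuk algorithm for constraint satisfaction with matroid
intersection, and its correctness rests on a fixed-point argument.
\end{abstract}

\section{Introduction}

An election often has to be analyzed before the voters have fully revealed
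their preferences. Konczak and Lang~\cite{KL} modeled such votes as partial
orders and asked which candidates win in all completions, and which win in
some. For pure positional scoring rules the answers are known. Necessary
winners are always easy to find, whereas the possible-winner problem is easy
for plurality and veto and NP-complete for every other
rule~\cite{XC,BD,BR}.

Kimelfeld, Kolaitis and Stoyanovich~\cite{KKS} placed the winners in a
relational database and asked when a \emph{query} is true in all
completions. They proved a dichotomy for conjunctive queries that have two
winner atoms on one fixed plurality election and no self-joins among the
other atoms. They also found a query that is hard for every strict scoring
rule. Kimelfeld, Kolaitis and Tibi~\cite{KKT} obtained tractability and
hardness results for further rules and for several classes of unions of
conjunctive queries. We seek the analog for queries of the classification of
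winners: a theorem that takes a rule and a query and returns the complexity.
The main obstacle is that a database holds many elections, and a query can
quantify over them and join their outcomes. We know of no earlier dichotomy
for such queries.

\smallskip
\noindent{\bf Motivating Example.}
Suppose that every district holds a plurality election. Write $\Win(e,c)$ if
candidate $c$ is among the winners of election $e$, and let $\rel{Borders}$
relate the elections of adjacent districts. The query
\[
q_a()\dla \rel{Borders}(e,e'),\ \Win(e,c),\ \Win(e',d),\
\rel{Party}(c,x),\ \rel{Party}(d,x)
\]
asks whether one party wins in two adjacent districts. With three parties
and one undecided voter per district, a completion that falsifies $q_a$ is a
proper 3-coloring of the graph $\rel{Borders}$. So necessity of $q_a$ is
coNP-complete. Now consider
\begin{align*}
q_b()\dla{}& \rel{Borders}(e,e'),\ \Win(e,c),\ \Win(e',d),\\
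&\rel{Supports}(c,\val{toll}),\ \rel{Opposes}(d,\val{toll}).
\end{align*}
Let $x_e$ say that no supporter of the toll wins $e$, and let $y_e$ say that
no opponent does. The matching algorithm of~\cite{KKS} tells us which of
$x_e$, $y_e$ and $x_e\wedge y_e$ can be achieved. What remains is a 2-SAT
instance with a clause $x_e\vee y_{e'}$ for each border. So $q_b$ is
tractable, although its winner atoms are connected, which is what causes
hardness in the dichotomy of~\cite{KKS}.

In general, a constraint satisfaction problem between the elections
interacts with a matching problem inside each election. The two cannot
always be solved one after the other, since the candidates that are harmless
in one election may depend on the outcomes of many others.

\smallskip
\noindent{\bf Contributions.}
We study \emph{winner queries}: Boolean unions of conjunctive queries over
ordinary relations and the winner relation of one rule, with no constants
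that denote candidates. Elections and candidates are different sorts of
values. Self-joins, named elections and quantified elections are all
allowed.

Our main result (Theorem~\ref{thm:main}) is that for every winner query and
every pure scoring rule, necessity is in PTIME or is coNP-complete,
according to decidable conditions on the query. Already for plurality, this
classification contains that of the conservative constraint satisfaction
problems (Example~\ref{ex:csp}).

The result also sorts the rules. Possible winners separate plurality and
veto from the rest, but queries reveal three classes, provided that
$\mathrm{P}\ne\mathrm{NP}$ (Corollary~\ref{cor:three}). The new boundary is
whether some scoring vector has two equal entries followed by at least two
smaller ones. For instance, Borda has strictly more tractable winner queries
than 2-approval.

\section{Preliminaries}

\paragraph{Scoring rules.}
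A \emph{positional scoring rule} $r$ gives, for each $m\ge2$, an integer
vector $a_1\ge\dots\ge a_m$ that is computable in time polynomial in $m$. A
linear order on $m$ candidates awards $a_i$ points to the candidate in
position $i$. The \emph{winners} are all candidates with the highest total.
The rule is \emph{pure} if each vector arises from the previous one by
inserting an entry. Following Betzler and Dorn~\cite{BD}, we assume
throughout that $a_1>a_m=0$ and that the entries have no common divisor
greater than one. Examples are plurality $(1,0,\dots,0)$, veto
$(1,\dots,1,0)$ and Borda $(m-1,\dots,1,0)$.

A vector has a \emph{ledge} if $a_i=a_{i+1}>a_{i+2}$ for some $i\le m-3$,
and a rule has a ledge if one of its vectors does. In a pure rule, all
longer vectors then have one too. For $k\ge2$, the $k$-approval and $k$-veto
rules have ledges. Plurality, veto, Borda and $(2,1,\dots,1,0)$ do not.

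\paragraph{Partial profiles.}
A \emph{partial profile} is a list of partial orders, called \emph{votes},
on a set of candidates. A \emph{completion} extends each vote to a linear
order.

\begin{theorem}[\cite{BD,BR}]\label{thm:puw}
For every pure rule other than plurality and veto, it is NP-complete to
decide whether a given candidate is the unique winner in some completion of
a given partial profile.
\end{theorem}

The best position that a vote can give to $c$ is $h(c)$, defined as one plus
the number of candidates preferred to $c$. A completion of the vote
\emph{demotes} $c$ if it awards $c$ fewer than $a_{h(c)}$ points. The
\emph{ceiling} of $c$ is its highest possible total. A candidate reaches its
ceiling exactly when no vote demotes it.

\paragraph{Constraint satisfaction.}
Let $\Gamma$ be a finite set of relations on a finite set $\Lambda$. The
problem $\CSP(\Gamma)$ asks whether a conjunction of constraints from
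$\Gamma$ is satisfiable. An operation $f\colon\Lambda^p\to\Lambda$ is a
\emph{polymorphism} of $\Gamma$ if every relation in $\Gamma$ is closed
under coordinatewise application of $f$. It is \emph{cyclic} if
$f(x_1,\dots,x_p)=f(x_2,\dots,x_p,x_1)$ always holds.

\begin{theorem}\label{thm:csp}
Suppose that $\Gamma$ contains every one-element unary relation, and let
$p>|\Lambda|$ be an odd prime.
\begin{enumerate}
\item If $\Gamma$ has a cyclic polymorphism of arity $p$, then
$\CSP(\Gamma)$ is in PTIME~\cite{Bul,Zhuk}.
\item Otherwise, $\CSP(\Gamma)$ is NP-complete~\cite{BJK,BK}. For each fixed
$s$, it remains so when no constraint repeats a variable and no cycle of the
variable--constraint incidence graph passes through $s$ or fewer
constraints~\cite{Kun}.
\end{enumerate}
\end{theorem}

We also use $(2,1)$-SAT, in which each variable occurs twice positively and
once negatively, in three different clauses. It is NP-complete by the
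construction of Tovey~\cite{Tov}: eliminate pure literals, give each
occurrence its own variable, link these variables by cycles of implications,
and negate variables where needed.

\paragraph{Matroids.}
We use the following standard facts~\cite[Chapters 39, 41 and 42]{Sch}. A
nonempty family of sets that is closed under subsets is the family of
independent sets of a matroid if and only if, for all members $I,J$ with
$|I\setminus J|=1$ and $|J\setminus I|=2$, the family contains $I\cup\{z\}$
for some $z\in J\setminus I$. A set is \emph{spanning} if it contains a
basis, and it spans the dual exactly when its complement is independent. The
matchable subsets of one side of a bipartite graph form a \emph{transversal}
matroid. Given several matroids, the unions of one independent set from each
form their \emph{union} matroid. Restriction, contraction, duality and union
preserve polynomial-time independence testing. Edmonds' intersection
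algorithm finds a largest common independent set of two matroids in
polynomial time.

\section{Queries across Elections}

\paragraph{Databases and queries.}
We work in the framework of~\cite{KKS}. Values have one of three disjoint
sorts, \emph{election}, \emph{candidate} and \emph{data}, and every
attribute and variable has a sort. A \emph{preference database} consists of
ordinary facts and finitely many \emph{held} elections. Each held election
has its own set of at least two candidates and a nonempty partial profile on
that set. A completion of the database completes all the profiles. In a
completion, $\rel{Winner}(r,e,c)$ is true if $e$ is held and $c$ is one of
its winners under $r$. As a query uses only one rule, we write $\Win(e,c)$
and treat $r$ as a parameter.

\begin{definition}
A \emph{winner query} is a Boolean union of conjunctive queries that is
built from ordinary relational atoms and $\Win$ atoms and has no constant of
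the candidate sort. For a winner query $q$ and a rule $r$, the problem
$\Nec(q,r)$ asks whether $q$ is true in every completion of a given
preference database.
\end{definition}

Fix a winner query $q$, and let $s\ge1$ bound the number of variables and
the number of atoms in each disjunct. As usual, every disjunct has an atom
and every variable occurs in an atom.

\paragraph{Structures.}
A \emph{structure} is a finite set of values that includes the constants of
$q$, together with ordinary facts and $\Win$ facts on these values. The
constants are \emph{named}, and all other elements are \emph{anonymous}. In
particular, every candidate is anonymous. Substructures keep the constants,
homomorphisms fix them, and a \emph{copy} replaces the anonymous elements by
fresh ones. We write $A+F$ for $A$ with the facts $F$ added. A structure is
\emph{small} if it has at most $s$ anonymous elements, and \emph{$q$-free}
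if $q$ is false in it. A structure that maps homomorphically to a $q$-free
one is $q$-free.

To \emph{split} an anonymous element $x$ is to replace it by several
\emph{twins}, and to replace each fact by all facts obtained by substituting
twins for the occurrences of $x$. The result maps onto the original, so
splitting preserves $q$-freeness.

\paragraph{Contexts and colors.}
We summarize what $q$ can see around an election by one of finitely many
colors. A \emph{piece} is a small structure with a distinguished anonymous
election, its \emph{root}. We consider small structures and pieces up to
isomorphism, so there are finitely many of each.

For a set $\gamma$ of small structures, let $K_\gamma$ be the union of one
copy of each member. A \emph{context} is a set $\gamma$ that is maximal
subject to $K_\gamma$ being $q$-free. Fix a context $\gamma$. For a set
$\alpha$ of pieces, let $K_\alpha$ consist of a copy of $K_\gamma$ and one
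copy of each member of $\alpha$, with all roots merged into a single root. A
\emph{color} is a set $\alpha$ that is maximal subject to $K_\alpha$ being
$q$-free. Let $\Lambda_\gamma$ be the set of colors, which is nonempty.

A \emph{coloring} $\tau$ of a structure $A$ assigns a color to each
anonymous election. We form $A^\tau$ by adding to $A$ a copy of $K_\gamma$
and, for each anonymous election $e$ of $A$, a copy of $K_{\tau(e)}$ whose
root is identified with $e$. The coloring is \emph{valid} for $A$ if
$A^\tau$ is $q$-free. Validity passes to substructures. It is also preserved
by splitting, where twins inherit the color of the original.

Call structures $B_1,\dots,B_n$ \emph{sparsely glued} if they share only
constants and anonymous elections, and the incidence graph between the $B_i$
and the anonymous elections has no cycle through $s$ or fewer of the $B_i$.

\begin{lemma}\label{lem:colors}
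The following hold.
\begin{enumerate}
\item \textup{(Locality)} A coloring is valid for $A$ if it is valid for
every small induced substructure of $A$.
\item \textup{(Extension)} Every $q$-free structure has a valid coloring in
some context. If the structure contains a copy of $K_\gamma$ for a context
$\gamma$, then it has a valid coloring in $\gamma$.
\item \textup{(Gluing)} Let $B_1,\dots,B_n$ be sparsely glued, and let
$\tau$ be a coloring of their union that is valid for each $B_i$. Then
$\bigcup_i B_i^\tau$ is $q$-free, where each $B_i^\tau$ has its own added
copies. In particular, $\tau$ is valid for $\bigcup_i B_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
We make two observations. The first is \emph{maximality}. If a $q$-free
structure $X$ contains a copy of $K_\gamma$, then every small substructure
$Q$ of $X$ belongs to $\gamma$, because $K_{\gamma\cup\{Q\}}$ maps to $X$.
Likewise, if $X$ contains a copy of $K_\alpha$ rooted at $e$, for a color
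$\alpha$, then every piece of $X$ rooted at $e$ belongs to $\alpha$.

The second is \emph{folding}. Let $X$ and $Y$ share only the constants and
at most one anonymous election $e$. Suppose that $Y$ is $q$-free and that
every small substructure of $X$ maps to $Y$, fixing $e$ if it contains $e$.
Then $X\cup Y$ is $q$-free. Indeed, the part of a match of $q$ that lies in
$X$ is small, and mapping it to $Y$ would give a match in $Y$.

(1) Take a match of $q$ in $A^\tau$. Keep the matched elements of $A$, and
for each matched anonymous element of an added $K_{\tau(e)}$, keep $e$. The
kept elements induce a small substructure $B$. By maximality, every fact of
a $K_\alpha$ that involves only constants is already in $K_\gamma$. So the
match lies in $B^\tau$.

(2) Let $A$ be $q$-free, and let $\gamma_0$ be the set of its small
substructures. As $K_{\gamma_0}$ maps to $A$, some context $\gamma$ contains
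$\gamma_0$. If $A$ contains a copy of $K_\gamma$ for a given context
$\gamma$, then maximality lets us use that one. By folding, the union $X$ of
$A$ and a copy of $K_\gamma$ is $q$-free. Now treat the anonymous elections
$e$ of $A$ in turn. The set of pieces of $X$ rooted at $e$ extends, in the
same way, to a color $\tau(e)$. Attach $K_{\tau(e)}$ to $X$ at $e$. The
small substructures of $X$ are in $\gamma$, and its pieces rooted at $e$ are
in $\tau(e)$, so folding shows that the new $X$ is $q$-free. In the end
$X=A^\tau$.

(3) A match uses facts from at most $s$ of the $B_i^\tau$, so we may assume
that the incidence graph is a forest. Order the $B_i$ so that each shares at
most one anonymous election $e$ with its predecessors. By induction,
$X=\bigcup_{j<i}B_j^\tau$ is $q$-free. Both $X$ and $Y=B_i^\tau$ contain a
copy of $K_\gamma$ and, if $e$ exists, a copy of $K_{\tau(e)}$ rooted at
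$e$. Maximality and folding show that $X\cup Y$ is $q$-free.
\end{proof}

\paragraph{List instances.}
A \emph{list instance} $H$ is a structure together with pairwise disjoint
\emph{lists}. A list is a nonempty set of $\Win$ facts on the elements of
$H$ that all have the same election and are not already facts of $H$. A
\emph{selection} is a structure obtained by adding one fact from each list,
and $H$ is \emph{satisfiable} if some selection is $q$-free.

In a context $\gamma$, let $R_H$ be the set of colorings that are valid for
some selection of $H$. This is a relation on $\Lambda_\gamma$ with one
coordinate for each anonymous election. Let $p$ be the least odd prime above
$|\Lambda_\gamma|$. The finite language $\Gamma_\gamma$ consists of the
one-element unary relations and all $R_H$ for which $H$ has an anonymous
election and at most $ps$ anonymous elements.

A \emph{fork} consists of a structure $B$, a coloring $\tau$ of $B$, and
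three distinct $\Win$ facts $w_0,w_1,w_2$ on its elements, such that $\tau$
is valid for $B+w_0$ and for $B+w_1+w_2$, but is valid for neither
$B+w_0+w_1$ nor $B+w_0+w_2$. It follows that none of the three facts is in
$B$.

\begin{definition}\label{def:conditions}
Let $q$ be a winner query.
\begin{itemize}
\item $q$ is \emph{tame} if, in every context $\gamma$, there is no fork and
$\Gamma_\gamma$ has a cyclic polymorphism of arity $p$.
\item $q$ is \emph{tie-based} if, whenever a structure $A$ has no $\Win$
fact for its election $e$, the structures $A+\Win(e,c)$, for the candidates
$c$ of $A$, are either all $q$-free or all not $q$-free.
\item $q$ is \emph{oblivious} if, whenever a $q$-free structure $A$ has a
$\Win$ fact for $e$, the structure $A+\Win(e,d)$ is $q$-free for every
candidate $d$ of $A$.
\end{itemize}
\end{definition}

Thus, a tie-based query cannot tell one sole winner from another, and an
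oblivious query does not depend on the votes at all.

The idea of coloring elements by the fragments of forbidden patterns around
them, and then gluing along structures of high girth, comes from the work of
Feder and Vardi on MMSNP~\cite{FV}. Their theorem does not cover our
problem, in which the unknown relation is binary and each election imposes a
constraint of unbounded arity that is given implicitly by its votes. A
plurality election with one voter behaves like an OR-object~\cite{IMV}, or
like a set of tuples that violate a primary key~\cite{KW}. With more voters
there are ties, and the possible winner sets depend on the rule.

\section{Complexity of Necessary Answers}

We can now state the classification.

\begin{theorem}\label{thm:main}
Let $q$ be a winner query and $r$ a pure scoring rule. The problem
$\Nec(q,r)$ is in PTIME in the following cases, and is coNP-complete in all
others.
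\begin{enumerate}
\item $r$ is plurality or veto, and $q$ is tame.
\item $r$ is any other rule without a ledge, and $q$ is tame and tie-based.
\item $r$ has a ledge, and $q$ is oblivious.
\end{enumerate}
Each of the three properties of $q$ is decidable.
\end{theorem}

Membership in coNP is clear, since a falsifying completion can be checked in
polynomial time. For decidability, note that the contexts, the colors and
the languages $\Gamma_\gamma$ are finite and computable from $q$. By
locality, if there is a fork then there is one with at most $2s$ anonymous
elements. A counterexample to being tie-based or oblivious can be restricted
to one match of $q$, one election and two candidates. So all three
properties can be tested by finite search.

Before the rest of the proof, we give two examples.

\begin{example}\label{ex:csp}
Let $\Delta$ be a finite set of relations on $\{1,\dots,k\}$. Use unary
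relations $L_1,\dots,L_k$ as labels of candidates, and use each $R\in\Delta$
as a relation symbol on elections. The query $q_\Delta$ has the disjuncts
\begin{align*}
&\Win(e,c),\ L_i(c),\ \Win(e,d),\ L_j(d) &&\text{for } i\ne j,\\
&R(e_1,\dots,e_t),\ \textstyle\bigwedge_{j}\big(\Win(e_j,c_j)\wedge
L_{i_j}(c_j)\big) &&\text{for } (i_1,\dots,i_t)\notin R.
\end{align*}
Under plurality, the complement of necessity is polynomially equivalent to
$\CSP(\Delta)$ with a list of permitted values for each variable. In one
direction, a variable becomes an election whose only voter can put any
permitted label first. In the other, we delete each election that can avoid
all labeled winners, along with its constraints. A remaining election
permits $i$ if it can avoid winners with any other label, which is testable
by matching~\cite{KKS}. So tameness has to account for all the tractable
cases in Bulatov's classification of conservative problems~\cite{BulC},
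including linear equations modulo two. Fontaine~\cite{Fon} gave a similar
encoding for consistent query answering. \qed
\end{example}

\begin{example}\label{ex:tie}
The following union asks whether the election \val{elec} ends in a tie
between the two sides of an issue, or the data is contradictory.
\begin{align*}
q_t()\dla{}&\Win(\val{elec},c),\ \rel{Supports}(c,\val{toll}),\
\Win(\val{elec},d),\ \rel{Opposes}(d,\val{toll})\\
q_t()\dla{}&\rel{Supports}(c,\val{toll}),\ \rel{Opposes}(c,\val{toll})
\end{align*}
We will see that $q_t$ is tractable for Borda and coNP-complete for
2-approval, although possible winners are hard for both rules. \qed
\end{example}

\subsection{Complexity Results for Plurality and Veto}

\subsubsection{Tractability Results}

For a held election $e$, let $\U_e$ be the family of all sets of candidates
that contain the winner set of some completion. If $e$ is not held, let
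$\U_e$ contain every set. Let $A$ be the structure that has all values and
all ordinary facts of the database. Since $q$ is monotone, it fails to be
necessary if and only if
\begin{equation}\label{eq:goal}
\text{there are sets } S_e\in\U_e \text{ for which }
A+\{\Win(e,c): e \text{ an election},\ c\in S_e\} \text{ is $q$-free.}
\end{equation}
A \emph{matroid description} of $\U_e$ is a list of matroids on the
candidates, with polynomial-time independence tests, such that $\U_e$
consists of the sets that span at least one of them. Candidates who do not
run in $e$ will always be loops. An election that is not held is described
by the matroid of rank zero.

\begin{theorem}\label{thm:algo}
If $q$ is a tame winner query, then \eqref{eq:goal} can be decided in
polynomial time from $A$ and matroid descriptions of the families $\U_e$.
\end{theorem}

We prove this in a sequence of lemmas. By extension
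(Lemma~\ref{lem:colors}), it is enough to fix a context $\gamma$ and to look
for sets $S_e$ together with a coloring that is valid for the structure in
\eqref{eq:goal}. Let $f$ be a cyclic polymorphism of $\Gamma_\gamma$ of
arity $p$. It preserves the one-element relations, so
$f(\alpha,\dots,\alpha)=\alpha$. We apply $f$ to colorings election by
election.

A coloring \emph{allows} a set $F$ of $\Win$ facts if it is valid for $A+F$.
An \emph{item} is either a single fact $\Win(e,c)$ with $e$ anonymous, or a
nonempty set of facts $\Win(e,c)$ that have named elections and one common
candidate. We call items of the second kind \emph{named}. The first lemma
says that items do not interact once the colors are fixed.

\begin{lemma}\label{lem:items}
Let $\tau$ be valid for $A$. Then $\tau$ allows $F$ if and only if it allows
every item contained in $F$. Moreover, for each candidate $c$, the sets $J$
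of named elections for which $\tau$ allows $\{\Win(e,c):e\in J\}$ are the
independent sets of a matroid $N_c(\tau)$.
\end{lemma}

\begin{proof}
Let $F$ be a minimal set that is not allowed, and suppose that it is not an
item. Then it has two facts that lie in no common item. They differ in their
candidate, or they differ in their election and one of the two elections is
anonymous. So we can call them $w_0$ and $w_1$ in such a way that $w_1$ has
an anonymous element $x$ that is absent from $w_0$.

Let $B=A+(F\setminus\{w_0,w_1\})$. Obtain $B'$ by splitting $x$ into twins
$x$ and $x'$, and obtain $w_2$ from $w_1$ by substituting $x'$ for $x$. The
structures $B'+w_0$ and $B'+w_1+w_2$ result from splitting $x$ in $B+w_0$
and $B+w_1$, so the inherited coloring is valid for them. Both $B'+w_0+w_1$
and $B'+w_0+w_2$ contain $A+F$ with its coloring, up to isomorphism. This is
a fork, a contradiction.

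For the second claim, suppose that $I$ and $J$ violate the matroid
criterion. Add the facts for $I\cap J$ to $A$. The fact for $I\setminus J$
and the two facts for $J\setminus I$ then form a fork.
\end{proof}

Next, we show how $f$ acts on allowed items.

\begin{lemma}\label{lem:poly}
The following hold.
\begin{enumerate}
\item The valid colorings of any structure are closed under $f$.
\item Every tuple $(\alpha_1,\dots,\alpha_p)$ of colors has an index $i$,
its \emph{leader}, with the following property. Let $\tau_1,\dots,\tau_p$ be
valid for a structure $A$ without $\Win$ facts, and let
$\tau_j(e)=\alpha_j$ for all $j$. If $\tau_i$ allows $\Win(e,c)$, then so
does $f(\tau_1,\dots,\tau_p)$. For a constant tuple, every index has this
property.
\item Let $I$ be a named item. If $\tau_1,\dots,\tau_p$ all allow every
proper subset of $I$, and one of them allows $I$, then
$f(\tau_1,\dots,\tau_p)$ allows $I$.
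\end{enumerate}
\end{lemma}

\begin{proof}
(1) A small structure is a list instance with no lists, so its valid
colorings are closed under $f$. The claim follows by locality.

(2) Suppose that each index $i$ has a counterexample, consisting of a
structure $A_i$, a fact $\Win(e_i,c_i)$ and colorings
$\tau^i_1,\dots,\tau^i_p$. By locality we can take $A_i$ to be small. (By
(1), a small witness of invalidity must contain $e_i$ and $c_i$.) Form $H$
from copies of $A_1,\dots,A_p$ by merging the $e_i$ into one election $e$,
and give it the single list $\{\Win(e,c_1),\dots,\Win(e,c_p)\}$.

Let $\sigma_j$ color each $A_i$ by $\tau^i_j$. These colorings agree at $e$.
By gluing, $\sigma_j$ is valid for the selection that adds $\Win(e,c_j)$.
Hence every $\sigma_j$ is in $R_H$, and so is $f(\sigma_1,\dots,\sigma_p)$.
The latter is therefore valid for $A_i+\Win(e,c_i)$ for some $i$, contrary
to the choice of $A_i$. The claim about constant tuples follows because $f$
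is cyclic.

(3) As $f$ is cyclic, we may assume that $\tau_1$ allows $I$. By locality
and (1), we may assume that $A$ is small. We may also assume that it has an
anonymous election, as otherwise it has only one coloring. Take $p$ copies
of $A$, and write $w^i$ for the version of a fact $w$ in copy $i$. If
$I=\{w\}$, use the single list $\{w^1,\dots,w^p\}$. Otherwise, choose
distinct $u,w\in I$, add the other facts of $I$ to every copy, and use the
$p+1$ lists
\[
\{u^1\},\ \{w^1,w^2\},\ \{u^2,u^3\},\ \dots,\ \{u^{p-1},u^p\},\ \{w^p\}.
\]
These are legitimate lists, since the copies share the named elections. In
both cases, every selection gives all of $I$ to some copy, and for each $j$
there is a selection that does so for copy $j$ alone. Call this list
instance $H$.

Let $\sigma_j$ color copy $i$ by $\tau_{j-i+1}$, with indices modulo $p$. By
gluing, $\sigma_j\in R_H$. So $f(\sigma_1,\dots,\sigma_p)\in R_H$. This
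coloring equals $f(\tau_1,\dots,\tau_p)$ on every copy, and it allows $I$ in
at least one of them.
\end{proof}

Let $\ell$ be one more than the number of named elections. For valid
colorings $\tau$ and $\sigma$ of $A$, define
\[
\sigma_0=\sigma,\qquad \sigma_{k+1}=f(\tau,\sigma_k,\dots,\sigma_k),\qquad
\tau\star\sigma=\sigma_\ell .
\]

\begin{lemma}\label{lem:star}
The coloring $\tau\star\sigma$ has the following properties.
\begin{enumerate}
\item It allows every named item that $\tau$ allows.
\item It allows a named item $I$ whenever $\sigma$ allows $I$ and $\tau$
allows all proper subsets of $I$.
\item If $\tau(e)=\sigma(e)$, then it gives $e$ the same color, and it
allows every $\Win(e,c)$ that $\tau$ or $\sigma$ allows.
\end{enumerate}
\end{lemma}

\begin{proof}
All three follow by induction on $k$. Lemma~\ref{lem:poly}(3) shows that
$\sigma_k$ allows the named items of size at most $k$ that $\tau$ allows. It
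also shows that every $\sigma_k$ allows the item in (2). For (3), use
Lemma~\ref{lem:poly}(2) for constant tuples.
\end{proof}

A valid coloring $\tau$ \emph{serves} an anonymous election $e$ if
\[
\{c:\tau\text{ allows }\Win(e,c)\}\in\U_e .
\]
Since $\U_e$ is closed under supersets, $f(\tau_1,\dots,\tau_p)$ serves $e$
whenever $\tau_i$ does, where $i$ is the leader of
$(\tau_1(e),\dots,\tau_p(e))$. If this tuple is constant, it is enough that
any one $\tau_j$ serves $e$.

The next lemma is the heart of the proof. It lets the algorithm examine one
election at a time.

\begin{lemma}\label{lem:fixed}
Let $R_0$ be a nonempty set of valid colorings of $A$ that is closed under
$f$. Suppose that for every $\tau\in R_0$ and every anonymous election $e$,
some $\sigma\in R_0$ with $\sigma(e)=\tau(e)$ serves $e$. Then some member
of $R_0$ serves all anonymous elections.
\end{lemma}

\begin{proof}
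For a probability distribution $\mu$ on $R_0$, put
\[
b_e(\mu)=\max_\alpha\ \Pr_{\tau\sim\mu}
\big[\tau\text{ does not serve }e\ \big|\ \tau(e)=\alpha\big],
\]
where $\alpha$ ranges over the colors that $e$ receives with positive
probability. Let $\theta=1-1/|R_0|$, and let $\mathcal{D}$ be the set of
distributions with $b_e(\mu)\le\theta$ for all anonymous $e$. This set is
defined by the linear inequalities
\[
\Pr[\tau(e)=\alpha\text{ and }\tau\text{ does not serve }e]
\ \le\ \theta\cdot\Pr[\tau(e)=\alpha],
\]
so it is compact and convex. By hypothesis, it contains the uniform
distribution.

Let $\Phi(\mu)$ be the distribution of $f(\tau_1,\dots,\tau_p)$, where the
$\tau_j$ are independent samples from $\mu$. Fix $e$, and condition on the
tuple $(\tau_1(e),\dots,\tau_p(e))$. The samples remain independent, and the
tuple determines both its leader and the color of $e$ in the output. If the
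output does not serve $e$, then neither does the sample at the leader. This
has conditional probability at most $b_e(\mu)$. For a constant tuple, all
$p$ samples must fail to serve $e$, so the bound improves to $b_e(\mu)^p$.

In particular, $b_e(\Phi(\mu))\le b_e(\mu)$. So $\Phi$ is a continuous map
of $\mathcal{D}$ into itself, and by Brouwer's theorem it has a fixed point
$\mu$. Fix $e$, and let $\alpha$ attain $b=b_e(\mu)$. Given that the output
colors $e$ by $\alpha$, the constant tuple $(\alpha,\dots,\alpha)$ has some
probability $\lambda>0$. Since $\Phi(\mu)=\mu$,
\[
b\le(1-\lambda)\,b+\lambda\, b^p .
\]
As $b\le\theta<1$, this forces $b=0$. Hence every coloring in the support of
$\mu$ serves every anonymous election.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:algo}]
The algorithm keeps, for each anonymous election $e$, a set $L_e$ of colors
that is closed under $f$. Initially $L_e=\Lambda_\gamma$. Let $R$ denote the
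set of valid colorings of $A$ with $\tau(e)\in L_e$ for all $e$. It is
closed under $f$, and hence under $\star$.

We can test in polynomial time whether $R$ is nonempty, and whether it has a
member that gives a prescribed color to a given election, or allows a given
item, or both. Indeed, by locality and Lemma~\ref{lem:poly}(1), each such
question is a constraint satisfaction instance of polynomial size over the
fixed language of all relations of arity at most $s$ that $f$ preserves.
(Small substructures with no anonymous election are checked directly.) So
Theorem~\ref{thm:csp} applies.

\emph{Step 1: anonymous elections.} For each color $\alpha$ that $e$
receives in $R$, compute the set $S(e,\alpha)$ of candidates $c$ such that
some $\tau\in R$ with $\tau(e)=\alpha$ allows $\Win(e,c)$. Replace $L_e$ by
the set of those $\alpha$ for which $S(e,\alpha)\in\U_e$. By
Lemma~\ref{lem:star}(3), a single $\tau\in R$ with $\tau(e)=\alpha$ allows
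$\Win(e,c)$ for all $c\in S(e,\alpha)$. So the new $L_e$ is
\[
\{\tau(e):\tau\in R\text{ and }\tau\text{ serves }e\},
\]
which is closed under $f$ by the leader property. Repeat this until no $L_e$
changes, which happens after at most $|\Lambda_\gamma|$ changes per
election. Reject if $R$ is now empty.

\emph{Step 2: named elections.} For each candidate $c$, compute the family
$N_c$ of sets that are independent in $N_c(\tau)$ for some $\tau\in R$.
Accept if and only if there are sets $S_e\in\U_e$ for the named elections
such that $\{e\text{ named}:c\in S_e\}\in N_c$ for all $c$.

To analyze Step 2, let $R_0$ consist of the members of $R$ that allow every
named item allowed by any member of $R$. We claim that $R_0\ne\emptyset$.
Choose $\tau\in R$ whose set of allowed named items is maximal under
inclusion. If some $\sigma\in R$ allows a named item that $\tau$ does not,
take a minimal such item. By Lemma~\ref{lem:star}(1,2), $\tau\star\sigma$
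allows it and all the named items that $\tau$ allows, a contradiction. So
$\tau\in R_0$.

Thus each $N_c$ is a matroid, by Lemma~\ref{lem:items}. To carry out Step 2,
choose a matroid $M_e$ from the description of each named election. There
are polynomially many choices, as the number of named elections is fixed. On
the ground set of pairs $(e,c)$ with $e$ named, we need a basis of
$\bigoplus_e M_e$ that is independent in $\bigoplus_c N_c$. Matroid
intersection decides whether there is one.

\emph{Correctness.} Suppose that $\tau$ is valid for a structure as in
\eqref{eq:goal}. Then $\tau$ serves all anonymous elections, so it stays in
$R$ throughout Step 1. The sets $S_e$ of the named elections then make Step
2 accept.

Conversely, suppose that the algorithm accepts. The set $R_0$ is closed
under $f$, by Lemma~\ref{lem:poly}(1) applied to $A+I$ for each named item
$I$. Given $\tau\in R_0$ and an anonymous $e$, the termination of Step 1
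provides $\sigma\in R$ that serves $e$ and has $\sigma(e)=\tau(e)$. By
Lemma~\ref{lem:star}(1,3), $\tau\star\sigma$ has these two properties and
lies in $R_0$. So Lemma~\ref{lem:fixed} gives $\tau^*\in R_0$ that serves
all anonymous elections. For anonymous $e$, let
$S_e=\{c:\tau^*\text{ allows }\Win(e,c)\}$. For named $e$, take $S_e$ from
Step 2. Every item among the resulting facts is allowed by $\tau^*$, so
\eqref{eq:goal} holds by Lemma~\ref{lem:items}.
\end{proof}

The tractability in case 1 of Theorem~\ref{thm:main} now follows from the
next lemma, which recasts the matching arguments of~\cite{BD,KKS}.

\begin{lemma}\label{lem:plveto}
For plurality and for veto, a matroid description of $\U_e$ can be computed
in polynomial time.
\end{lemma}

\begin{proof}
\emph{Plurality.} A completion amounts to assigning each vote to one of its
maximal candidates. Let $t$ be the least possible winning score, which is
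computable by bipartite matching. Let $X$ be the set of candidates whose
ceiling exceeds $t$. We claim that $S\in\U_e$ if and only if
\begin{itemize}
\item[(i)] $S$ meets $X$, or
\item[(ii)] some assignment gives at most $t$ votes to every candidate, and
at most $t-1$ to every candidate outside $S$.
\end{itemize}
For $c\in X$, start from a completion with winning score $t$ and put $c$
first wherever possible. This makes $c$ the unique winner. Under (ii), the
winning score is still at least $t$, so all winners lie in $S$. Conversely,
a completion whose winners lie in $S$ witnesses (i) if its winning score
exceeds $t$, and (ii) otherwise.

If $X\ne\emptyset$, then (i) says that $S$ spans the matroid of rank one
whose non-loops are $X$. For (ii), give each candidate $c$ the seats
$(c,1),\dots,(c,t)$, adjacent to the votes in which $c$ is maximal. The rank
of the transversal matroid on the seats is the number of votes. Contract all
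seats $(c,j)$ with $j<t$, and identify $c$ with $(c,t)$. Then (ii) says that
$S$ is spanning.

\emph{Veto.} Now each vote is assigned to one of its minimal candidates, and
the winners are those with the fewest vetoes. Let $t$ be the largest
possible number of vetoes of a winner, again computable by matching. Let $X$
be the set of candidates that can get fewer than $t$. The same argument,
moving vetoes away from $c\in X$, shows that $S\in\U_e$ if and only if $S$
meets $X$, or some assignment gives at least $t$ vetoes to everyone and at
least $t+1$ to everyone outside $S$. Use $t+1$ seats per candidate, adjacent
to the votes in which it is minimal. The seats $(c,j)$ with $j\le t$ form an
independent set. After we contract them, the second alternative says that
the complement of $S$ is independent, that is, $S$ spans the dual.
\end{proof}

\subsubsection{Hardness Results}

The matching lower bound holds for every rule.

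\begin{theorem}\label{thm:hard}
If a winner query $q$ is not tame, then $\Nec(q,r)$ is coNP-hard for every
pure scoring rule $r$.
\end{theorem}

We first simulate list instances by elections, and then show that list
instances are hard. The first lemma uses the circular blocks of Betzler and
Dorn~\cite{BD}.

\begin{lemma}\label{lem:level}
Given a partial profile on $C$, possibly empty, and a set
$\emptyset\ne Z\subsetneq C$, we can add linear votes in polynomial time so
that the members of $Z$ have the same ceiling and all other candidates have
smaller ceilings. Consequently, if a completion leaves some member of $Z$
undemoted, then its winners are exactly the undemoted members of $Z$.
\end{lemma}

\begin{proof}
Fix $d\in C\setminus Z$. For $c\ne d$ and $j>1$, take a linear order with
$d$ first and $c$ in position $j$. Its $m$ cyclic shifts give everyone the
same total. Exchanging $c$ and $d$ in the unshifted order then transfers
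$a_1-a_j$ points from $d$ to $c$. For each original vote and each $c\ne d$
with $h(c)>1$ in that vote, add such a block with $j=h(c)$. All candidates
other than $d$ now have the same ceiling, and that of $d$ is no larger.
Finally, add a block with $j=m$ for each $c\in Z$.
\end{proof}

\begin{lemma}\label{lem:lists}
Satisfiability of list instances reduces in polynomial time to the
complement of $\Nec(q,r)$.
\end{lemma}

\begin{proof}
Keep the ordinary facts, and regard each existing $\Win$ fact as a list of
size one. Hold exactly those elections that have a list. For such an
election, let $Z$ be the set of candidates in its lists, and add one new
dummy candidate. Choose $i$ with $a_i>a_{i+1}$. For a list with candidates
$c_1,\dots,c_k$, create $k-1$ votes. The $j$th is linear, except that $c_j$
and $c_{j+1}$ occupy positions $i$ and $i+1$ in unspecified order. (For
$k=2$, this is the vote used in~\cite{KKS}.) Then apply
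Lemma~\ref{lem:level}.

Each of these votes demotes exactly one candidate, so some member of each
list wins. Any chosen member $c_j$ can be made the only undemoted one in its
list, by letting each vote demote the candidate whose index is farther from
$j$. The lists are disjoint, so these choices are independent. Thus every
completion contains a selection, and every selection is realized by a
completion. The lemma follows since $q$ is monotone.
\end{proof}

\begin{lemma}\label{lem:fork}
If some context has a fork, then satisfiability of list instances is
NP-hard.
\end{lemma}

\begin{proof}
Let $(B,\tau,w_0,w_1,w_2)$ be a fork, and let $e_i$ be the election of
$w_i$. These elections may coincide, and they may be named.

We reduce from $(2,1)$-SAT, and first stretch the formula. Replace each
occurrence of a literal $z$ in a clause by a \emph{chain} of new clauses
\[
(z\vee z_1),\ (\neg z_1\vee z_2),\ \dots,\ (\neg z_{k-1}\vee z_k),
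\]
where the $z_j$ are literals on fresh variables, and put $\neg z_k$ in place
of $z$ in the original clause. This preserves satisfiability. Give the
clauses of the chain \emph{types} that follow the periodic pattern
$1,0,2,0,1,0,2,0,\dots$. The chains of the two positive occurrences of a
variable start at types 1 and 2, respectively, and the chain of its negative
occurrence starts at type 0. Take the least $k>3(s+1)$ for which the chain
ends with type 0, and give the original clauses type 1. Choose the signs of
the $z_j$ so that clauses of type 0 have only negative literals and all
other clauses have only positive ones. Each variable now occurs in at most
one clause of each type. Any four consecutive clauses of a chain include all
three types.

For each variable $v$, take a copy of $B^\tau$. Let $B_v$ be the copy of $B$
in it, and let $w_i^v$ be the copy of $w_i$. For each clause of type $i$,
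merge the copies of $e_i$ that belong to the variables of the clause, and
create the list $\{w_i^v: v\text{ occurs in the clause}\}$. Two elements of
the same copy are never merged, and candidates are never shared. So this is
a list instance.

Given a $q$-free selection, set $v$ to false exactly when $w_0^v$ is
selected. By the definition of a fork, if $w_1^v$ or $w_2^v$ is selected,
then $w_0^v$ is not. So all clauses are satisfied.

Conversely, given a satisfying assignment, add $w_0^v$ for each false $v$,
and add $w_1^v$ and $w_2^v$ for each true $v$. The result contains a
selection, and $\tau$ is valid for each extended $B_v$. By gluing, it
remains to show that the $B_v$ are sparsely glued.

Suppose that $B_{v_1},x_1,B_{v_2},\dots,B_{v_t},x_t$ is a cycle in the
incidence graph, with $2\le t\le s$. The election $x_j$ arose by merging
copies of one election $y_j$ of $B$. So $v_j$ and $v_{j+1}$ are joined, in
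the variable--clause graph of the formula, by a path whose clauses have
types in $I_j=\{i:e_i=y_j\}$. The elections $x_{j-1}$ and $x_j$ are distinct
elements of $B_{v_j}$, so $y_{j-1}\ne y_j$, and the nonempty sets $I_{j-1}$
and $I_j$ are disjoint. It follows that each of the $t$ paths misses a type,
and that together they form a closed walk that never turns back along an
edge. Such a walk traverses a whole chain. The $t$ junctions of the paths
cut this traversal into at most $t+1$ stretches, each with at most three
clauses. This contradicts $k>3(s+1)$.
\end{proof}

\begin{lemma}\label{lem:nocyclic}
If some $\Gamma_\gamma$ has no cyclic polymorphism of arity $p$, then
satisfiability of list instances is NP-hard.
\end{lemma}

\begin{proof}
Take an instance of $\CSP(\Gamma_\gamma)$ as in Theorem~\ref{thm:csp}(2),
and regard its variables as anonymous elections. Start with a copy of
$K_\gamma$. For each constraint $R_H(x_1,\dots,x_k)$, add a copy of $H$,
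with its lists, whose anonymous elections are identified with
$x_1,\dots,x_k$. For each constraint $x=\alpha$, add a copy of $K_\alpha$
rooted at $x$. Different copies share no candidates, so we obtain a list
instance.

Let $\tau$ satisfy the constraints. In each copy of an $H$, take a selection
$B_i$ for which $\tau$ is valid. For a constraint $x=\alpha$, let $B_i$ have
no facts and the single anonymous element $x$. The $B_i$ are sparsely glued,
so $\bigcup_i B_i^\tau$ is $q$-free. Up to isomorphism, it contains a
selection of the list instance.

Conversely, a $q$-free selection contains a copy of $K_\gamma$, so it has a
valid coloring $\tau$ in the context $\gamma$. This coloring satisfies each
constraint $R_H$ by definition. For a constraint $x=\alpha$, validity
implies that $K_{\alpha\cup\tau(x)}$ is $q$-free. Colors are maximal, so
$\tau(x)=\alpha$.
\end{proof}

Lemmas~\ref{lem:lists}, \ref{lem:fork} and~\ref{lem:nocyclic} prove
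Theorem~\ref{thm:hard}. This establishes Theorem~\ref{thm:main} for
plurality and veto.

\subsection{Beyond Plurality and Veto}

\subsubsection{Rules without a Ledge}

For the remaining rules, even membership in $\U_e$ is NP-hard, by
Theorem~\ref{thm:puw}. We show that without a ledge, this difficulty arises
only in elections that can have a unique winner. A tie-based query does not
need to know who that winner is.

\begin{theorem}\label{thm:noledge}
Let $r$ be a pure rule without a ledge, other than plurality and veto, and
let $q$ be a winner query. Then $\Nec(q,r)$ is in PTIME if $q$ is tame and
tie-based, and is coNP-hard otherwise.
\end{theorem}

Call a set of candidates \emph{demotable} in a vote if one completion of the
vote demotes all its members.

\begin{lemma}\label{lem:demote}
If the scoring vector has no ledge, then the demotable sets of a vote are
the independent sets of a matroid, and they can be recognized in polynomial
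time.
\end{lemma}

\begin{proof}
Let $j$ be the least index with $a_j=a_{m-1}$. As there is no ledge,
\[
a_1>\dots>a_j=\dots=a_{m-1}\ge a_m .
\]
A candidate with $h(c)<j$ is demoted by every position after $h(c)$. Any
other candidate can be demoted only by the last position. Let $Y$ be the set
of minimal candidates with $j\le h(c)<m$ if $a_{m-1}>a_m$, and let
$Y=\emptyset$ otherwise.

Call $k\in\{0,\dots,j-2\}$ a \emph{cut} if there are $k$ candidates each of
whom is preferred to each of the other $m-k$. For a cut $k$, let
$F_k=\{c:h(c)=k+1\}$. Every completion puts those $k$ candidates first, and
$F_k$ is the set of candidates who can come next. We claim that $X$ is
demotable if and only if
\[
X\subseteq\{c:h(c)<j\}\cup Y,\qquad
F_k\not\subseteq X\ \text{ for every cut }k,\qquad |X\cap Y|\le1 .
\]
The sets $F_k$ and $Y$ are pairwise disjoint, so these conditions define a
direct sum of uniform matroids.

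The conditions are necessary, because the candidate in position $k+1$ is an
undemoted member of $F_k$, and only one candidate is last. For sufficiency,
fill the positions $k+1$ for $k=0,\dots,j-2$ in order. If $k$ is a cut,
place a member of $F_k\setminus X$. Otherwise, some candidate $c$ that is
maximal among the unplaced ones is not below all the placed ones, since
otherwise $k$ would be a cut. Then $h(c)\le k$, so placing $c$ next demotes
it. No member of $Y$ is placed in this phase. Finish the order in any way
that extends the vote and puts the member of $X\cap Y$ last, if there is
one. This demotes all the remaining members of $X$.
\end{proof}

\begin{lemma}\label{lem:tied}
If $r$ has no ledge, then for a held election $e$ we can in polynomial time
either conclude that some completion has a unique winner, or compute a
matroid description of $\U_e$.
\end{lemma}

\begin{proof}
Let $t$ be the largest ceiling, and let $Z$ be the set of candidates with
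ceiling $t$. Let $M$ be the union of the matroids of Lemma~\ref{lem:demote}
over all votes, restricted to $Z$. A subset of $Z$ is independent in $M$
exactly when some completion keeps all its members below $t$.

Suppose that $Z$ is independent. Then some completion has a winning score
below $t$, and another has winning score $t$. We can pass from the first to
the second through completions, by exchanging two adjacent candidates in one
vote at a time. At some step the winning score increases. Only one candidate
gains points in that step, and that candidate becomes the unique winner.

Suppose that $Z$ is dependent. Then in every completion the winners are the
undemoted members of $Z$. So $S\in\U_e$ if and only if $Z\setminus S$ is
independent in $M$. The dual of $M$, with all candidates outside $Z$ added
as loops, describes $\U_e$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noledge}]
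Let $q$ be tame and tie-based, and apply Lemma~\ref{lem:tied} to each held
election. If it reports that $e$ can have a unique winner, choose any
candidate $c$ of $e$ and replace $\U_e$ by the family of sets containing
$c$, which is described by a matroid of rank one. This does not change the
truth of \eqref{eq:goal}. Indeed, both the old and the new family contain a
singleton, and neither contains the empty set. In a $q$-free choice we may
shrink $S_e$ to a singleton and then, as $q$ is tie-based, replace it by any
other singleton. Now apply Theorem~\ref{thm:algo}.

If $q$ is not tame, use Theorem~\ref{thm:hard}. Suppose that $q$ is not
tie-based. Then there is a structure $A$ with no $\Win$ fact for $e$, and
there are candidates $c,d$ such that $A+\Win(e,c)$ is $q$-free and
$A+\Win(e,d)$ is not. Take an instance of the problem in
Theorem~\ref{thm:puw} with $m\ge2$ candidates. Split $d$ into $m-1$ twins.
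Hold $e$ with the given profile, where $c$ is the distinguished candidate
and the twins are the others. Keep the ordinary facts, and realize the
$\Win$ facts of the other elections by linear votes, using
Lemma~\ref{lem:level} with a dummy candidate.

If $c$ is the unique winner of $e$, the resulting facts map to
$A+\Win(e,c)$, so $q$ is false. Otherwise a twin wins, so $A+\Win(e,d)$
embeds and $q$ is true. Hence $q$ is necessary if and only if $c$ is not a
possible unique winner.
\end{proof}

\subsubsection{Rules with a Ledge}

\begin{theorem}\label{thm:ledge}
Let $r$ be a pure rule with a ledge, and let $q$ be a winner query. Then
$\Nec(q,r)$ is in PTIME if $q$ is oblivious, and is coNP-hard otherwise.
\end{theorem}

\begin{proof}
Suppose that $q$ is oblivious and is false in one completion. Every held
election has a winner there, so $q$ stays false when we add, one by one, the
$\Win$ facts of any other completion. It stays false when we then remove the
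facts that belong only to the first. So all completions agree, and it is
enough to evaluate $q$ in one of them. This argument works for every rule.

Suppose that $q$ is not oblivious. Then there is a $q$-free structure $A$ in
which an election $e$ has a nonempty set $W$ of winners, and a candidate
$d\notin W$ such that $A+\Win(e,d)$ is not $q$-free. Given an instance of
$(2,1)$-SAT, split $d$ into twins $d_\psi$, one for each clause $\psi$. Keep
the ordinary facts, and realize the winners of the other elections by linear
votes as before. Let $Z$ consist of $W$ and the twins. The candidates of $e$
are the members of $Z$, a dummy $z$, and enough further dummies to make the
scoring vector have a ledge, say $a_i=a_{i+1}>a_{i+2}$.

Consider a variable that occurs positively in $\psi$ and $\psi'$ and
negatively in $\chi$. Create a vote in which $d_\psi,d_{\psi'},d_\chi,z$
occupy the positions $i,\dots,i+3$ and all other positions are fixed. The
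only preferences among these four are $d_\psi\succ d_{\psi'}$ and
$d_\chi\succ z$. Each of the four can get $a_i$ points, so a completion
demotes exactly the lower two. The possible demoted pairs are
\[
\{d_\psi,d_{\psi'}\},\qquad \{d_{\psi'},z\},\qquad \{d_\chi,z\}.
\]
Read the first two as setting the variable to true, and the third as setting
it to false. Then some completion demotes every twin if and only if the
formula is satisfiable.

Apply Lemma~\ref{lem:level} to $Z$. The members of $W$ are never demoted, so
the winners of $e$ are always $W$ and the undemoted twins. If no twin wins,
the resulting facts map to $A$, and $q$ is false. If a twin wins, then
$A+\Win(e,d)$ embeds, and $q$ is true. So $q$ is necessary if and only if
the formula is unsatisfiable.
\end{proof}

This finishes the proof of Theorem~\ref{thm:main}. Its three cases are
distinct.

\begin{corollary}\label{cor:three}
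Assume that $\mathrm{P}\ne\mathrm{NP}$. The set of winner queries that are
tractable under a pure rule depends only on which of the three cases of
Theorem~\ref{thm:main} the rule belongs to, and it shrinks strictly from
each case to the next.
\end{corollary}

\begin{proof}
The inclusions follow from Theorem~\ref{thm:main} and the tractability of
oblivious queries under every rule. The query with body
$\Win(\val{elec},c),\rel{Supports}(c,\val{toll})$ is tractable for
plurality~\cite{KKS} and is not tie-based.

The query $q_t$ of Example~\ref{ex:tie} is not oblivious, but it is
tractable for rules without a ledge. It is necessary if some candidate both
supports and opposes the toll. Otherwise, it fails to be necessary exactly
when $\U_{\val{elec}}$ contains the set of all non-supporters or the set of
all non-opponents. This holds if the election is not held or can have a
unique winner. In the other outcome of Lemma~\ref{lem:tied}, the matroid
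description decides it.
\end{proof}

\section{Concluding Remarks}

We have determined the data complexity of necessity for every winner query
under every pure scoring rule. Hardness has three sources: a fork, an
intractable constraint language on the colors of the elections, and the
difficulty of a single election under the given rule.

Several extensions remain open. Our proofs split and copy candidates freely,
so they do not cover constants or output variables that denote candidates,
or integrity constraints on the ordinary relations. Such constraints
preserve our tractability results, but may remove hardness. We have also not
treated queries that combine several rules or read individual votes.
Finally, our test for tameness is an exhaustive search over very large
objects. It would be useful to know its exact complexity, and to have a
syntactic form of it for conjunctive queries whose ordinary atoms have no
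self-joins.

\end{document}
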